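# Posterior Consistency of Bayesian Quantile Regression When the Asymmetric Laplace Scale Is Unknown: Exact Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sriram, Ramamoorthi and Ghosh proved posterior consistency for linear quantile regression with a misspecified asymmetric Laplace density (ALD), assuming a fixed scale and second moments. We extend their theorem to every independent proper prior on the scale, and to the usual improper ones, and we determine how heavy the error tails may be. We work with a fixed number of non-random covariates, bounded in mean square, whose information grows linearly. The prior on the coefficients is non-degenerate and has the true value in its support. For non-degenerate i.i.d. errors $Z$, strong consistency holds under an inverse gamma, half-Cauchy or Jeffreys prior on the scale if and only if $E|Z|^{1/2}<\infty$. It holds under every independent proper prior on the scale if and only if $E\min(|Z|,t)=O(\log t)$, so Cauchy tails are the boundary. It holds under every proper joint prior with full support if and only if $E|Z|<\infty$. For conjugate scale priors, regular coefficient priors and i.i.d. errors with positive density at the quantile, we also characterize consistency in probability for all bounded designs of full rank, and obtain the exact contraction rate.

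*Key words and phrases.* Asymmetric Laplace density, heavy tails, misspecification, posterior consistency, quantile regression, scale parameter.

## 1. Introduction

Linear quantile regression (Koenker and Bassett, 1978) fits the $\tau$th conditional quantile $x_i^T\theta$ of a response $Y_i$ by minimizing $\sum_i\rho(Y_i-x_i^T\theta)$, where $\rho(z)=z(\tau-I_{z\le0})$ and $0<\tau<1$. Its Bayesian version (Yu and Moyeed, 2001) uses the working density

$$\frac{\tau(1-\tau)}{\sigma}\exp\left\{-\frac{\rho(y-x_i^T\theta)}{\sigma}\right\}.\tag{1.1}$$

The scale $\sigma$ is commonly given a prior of its own, as in the Gibbs sampler of Kozumi and Kobayashi (2011).

Sriram, Ramamoorthi and Ghosh (2011), hereafter SRG, proved that the posterior of $\theta$ is strongly consistent even when (1.1) is false. Their Theorem 2.1 takes $\sigma=1$, bounded covariates and errors with second moments. They end by reporting that consistency appears empirically to survive an independent prior on $\sigma$, and they leave its explanation open. The journal version (2013) adds rates and, as we recall it, a treatment of the scale under moment assumptions.

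Much more is now known for a fixed scale. Root-$n$ contraction is proved by Sriram and Ramamoorthi (2018) and Syring and Martin (2023), and nonlinear models are treated by Ramamoorthi, Sriram and Martin (2015). For normal approximations and their correction, see Chernozhukov and Hong (2003), Sriram (2015) and Yang, Wang and He (2016). An unknown scale falls under the general theory of misspecified models (Berk, 1966; Bunke and Milhaud, 1998; Kleijn and van der Vaart, 2012), where the posterior concentrates at a Kullback–Leibler projection. The projected scale is $E\rho(Z)$, with $Z$ the regression error. That theory therefore does not reach errors with infinite mean, although heavy tails are a main reason for using quantile regression.

Our main result, Theorem 2.1, needs no moments. It shows that the posterior of $\theta$ is consistent exactly when that of $\sigma/n$ concentrates at zero. Apart from one boundary case, it decides this by comparing $\sum_i\rho(Z_i)$ with thresholds computed from the prior on $\sigma$. It contains the theorem of SRG. Under the assumptions of Section 2, and for non-degenerate i.i.d. errors, we obtain the following conditions.

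| Prior | Strong consistency holds if and only if |
|---|---|
| $\sigma$ fixed or bounded | (always) |
| $\sigma$ half-normal | $E\lvert Z\rvert^{1/3}<\infty$ |
| $\sigma$ inverse gamma, gamma, half-Cauchy or Jeffreys | $E\lvert Z\rvert^{1/2}<\infty$ |
| every proper prior on $\sigma$, independent of $\theta$ | $E\min(\lvert Z\rvert,t)=O(\log t)$ |
| every proper joint prior with full support | $E\lvert Z\rvert<\infty$ |

The first row follows from the usual convexity argument (see Pollard, 1991), and sufficiency in the last row is essentially Berk's argument. To our knowledge the three middle rows and necessity in the last row are new.

It is well known that $1/\sigma$ acts as a learning rate; see, for example, Pourmohamad, Richardson and Sansó (2026). Outliers lower this rate, and our results say when they lower it enough to stop learning. Grünwald and van Ommen (2017) found a different inconsistency, for misspecified Gaussian regression with many covariates.

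Section 2 gives the main results and Section 3 gives examples. Section 4 covers improper priors on the coefficients. Section 5 treats weak designs and the contraction rate, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Theoretical Results

Let $x_i\in\mathbb R^d$ be non-random, with $d$ fixed. Let $\theta_0$ be the true coefficient, and suppose that the errors $Z_i=Y_i-x_i^T\theta_0$ are independent. Write $u=\theta-\theta_0$ and

$$S_n=\sum_{i=1}^n\rho(Z_i),\qquad L_n(u)=\sum_{i=1}^n\{\rho(Z_i-x_i^Tu)-\rho(Z_i)\}.$$

The function $L_n$ is convex and $L_n(0)=0$. The function $\rho$ is 1-Lipschitz, and $\tau_*|z|\le\rho(z)\le|z|$ with $\tau_*=\min(\tau,1-\tau)$.

With independent priors $\Pi$ on $\theta$ and $\nu$ on $\sigma$, the posterior is

$$\Pi_n(d\theta,d\sigma)\propto\sigma^{-n}e^{-\{S_n+L_n(u)\}/\sigma}\,\Pi(d\theta)\,\nu(d\sigma).\tag{2.1}$$

We call it *consistent* on a sample path if $\Pi_n(\|u\|>r)\to0$ for every $r>0$, and *strongly consistent* if this happens almost surely. It is *consistent in probability* if these limits hold in probability.

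### 2.1 A criterion for an arbitrary prior on the scale

The first two assumptions concern the data. They are weaker than A.1 and A.3 of SRG (see Section 3.1).

**(B.1)** $\sup_n n^{-1}\sum_{i\le n}\|x_i\|^2<\infty$.

**(B.2)** $\liminf_n n^{-1}EL_n(u)>0$ for every $u\ne0$.

The summands of $L_n(u)$ are bounded by $|x_i^Tu|$, so (B.2) involves no moment condition. Put $M=\sup_n n^{-1}\sum_{i\le n}\|x_i\|$.

**Lemma 2.1.** *Under (B.1) and (B.2), $|L_n(u)|\le Mn\|u\|$ for all $u$. Almost surely, for every $r>0$ there is $a_r>0$ such that, for all large $n$,*

$$L_n(u)\ge a_rn\|u\|\quad\text{whenever }\|u\|\ge r.$$

The next two assumptions concern the priors. Call a non-zero measure $\nu$ on $(0,\infty)$ *admissible* if $\int(\sigma+1/\sigma)^{-m}d\nu<\infty$ for some integer $m\ge0$. Every probability measure is admissible, and so are $d\sigma/\sigma$ and $d\sigma$.

**(B.3)** $\Pi$ is a probability measure whose support contains $\theta_0$ and at least one other point.

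**(B.4)** $\nu$ is admissible, and almost surely (2.1) is proper for all large $n$.

Let $g_n(\sigma)=\int e^{-L_n(u)/\sigma}d\Pi$. For $\delta>0$ put $c_\delta=\Pi(\|u\|\le\delta/M)>0$. By Lemma 2.1, $|L_n|\le\delta n$ on this ball, and eventually $L_n\ge0$ outside it. Hence, for large $n$ and all $\sigma$,

$$c_\delta e^{-\delta n/\sigma}\le g_n(\sigma)\le e^{\delta n/\sigma}.\tag{2.2}$$

In particular, propriety in (B.4) is automatic if $\nu$ is a point mass or if $\liminf S_n/n>0$. The latter holds almost surely for non-degenerate i.i.d. errors.

We now ask how large the total loss must be before scales of order $n$ are preferred to smaller ones. For $s,\epsilon>0$ and $n\ge m$, define

$$U_n(s,\epsilon)=\int_{\sigma>\epsilon n}\sigma^{-n}e^{-s/\sigma}d\nu,\qquad D_n(s,\epsilon)=\int_{\sigma\le\epsilon n}\sigma^{-n}e^{-s/\sigma}d\nu.$$

**Lemma 2.2.** *Let $\nu$ be admissible with unbounded support, and fix $\epsilon>0$. For large $n$, the ratio $U_n/D_n$ is strictly increasing in $s$ and equals one at a unique point $s=b_n(\epsilon)$. This point is non-decreasing in $\epsilon$, and $b_n(\epsilon)/n\to\infty$.*

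If $\nu$ has bounded support, put $b_n(\epsilon)=\infty$. In both cases define

$$\kappa=\sup_{\epsilon>0}\ \limsup_{n\to\infty}\frac{S_n-b_n(\epsilon)}{n}\in[-\infty,\infty].$$

**Theorem 2.1.** *Assume (B.1)–(B.4). Almost surely, the following statements hold.*

*(a) The posterior is consistent if and only if $\Pi_n(\sigma>\epsilon n)\to0$ for every $\epsilon>0$.*

*(b) It is consistent if $\kappa<0$, and it is not consistent if $\kappa>0$.*

*Both statements also hold along every subsequence, with $\kappa$ computed along that subsequence.*

*Proof.* Fix a path on which Lemma 2.1 and (B.4) hold. The argument is deterministic and applies to any subsequence.

(a) Given $r>0$, take $\delta=a_rr/2$. By Lemma 2.1 and (2.2), for large $n$ and all $\sigma$,

$$\Pi_n(\|u\|>r\mid\sigma)\le c_\delta^{-1}e^{-\delta n/\sigma}.\tag{2.3}$$

Thus $\Pi_n(\|u\|>r)\le c_\delta^{-1}e^{-\delta/\epsilon}+\Pi_n(\sigma>\epsilon n)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves sufficiency.

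Conversely, (B.3) gives $0<r<R$ with $\Pi(r<\|u\|\le R)>0$. For $\sigma>\epsilon n$,

$$\frac{\Pi_n(\|u\|>r\mid\sigma)}{\Pi_n(\|u\|\le r\mid\sigma)}\ge e^{-2MR/\epsilon}\,\frac{\Pi(r<\|u\|\le R)}{\Pi(\|u\|\le r)}.$$

Hence $\Pi_n(\|u\|>r)\ge c\,\Pi_n(\sigma>\epsilon n)$, with $c>0$ free of $n$. This proves necessity.

(b) If $\nu$ has bounded support, then $\kappa=-\infty$ and (a) gives consistency. Otherwise write $b=b_n(\epsilon)$ and $\Delta=|S_n-b|$, and suppose that $\Delta\ge4\delta n$. The unnormalized posterior of $\sigma$ is

$$e^{(b-S_n)/\sigma}g_n(\sigma)\cdot\sigma^{-n}e^{-b/\sigma}\nu(d\sigma).$$

Let $W$ be the common value of $U_n(b,\epsilon)$ and $D_n(b,\epsilon)$.

Suppose $S_n<b$. By (2.2), the set $\{\sigma>2\epsilon n\}$ has unnormalized mass at most $We^{(\Delta+\delta n)/(2\epsilon n)}$, and $\{\sigma\le\epsilon n\}$ has mass at least $c_\delta We^{(\Delta-\delta n)/(\epsilon n)}$. Since $\Delta-3\delta n\ge\Delta/4$,

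$$\Pi_n(\sigma>2\epsilon n)\le c_\delta^{-1}e^{-\Delta/(8\epsilon n)}.\tag{2.4}$$

Suppose $S_n>b$. Then $\{\sigma\le\epsilon n/2\}$ has mass at most $We^{-2(\Delta-\delta n)/(\epsilon n)}$, and $\{\sigma>\epsilon n\}$ has mass at least $c_\delta We^{-(\Delta+\delta n)/(\epsilon n)}$. Therefore

$$\Pi_n(\sigma\le\epsilon n/2)\le c_\delta^{-1}e^{-\Delta/(4\epsilon n)}.\tag{2.5}$$

If $\kappa<0$, fix $\delta$ with $0<4\delta<-\kappa$. For every $\epsilon$, (2.4) gives

$$\limsup_n\Pi_n(\sigma>2\epsilon n)\le c_\delta^{-1}e^{-\delta/(2\epsilon)}.$$

The left side is non-increasing in $\epsilon$, and the right side tends to zero as $\epsilon\to0$. So the left side is always zero, and (a) applies.

If $\kappa>0$, fix $\delta$ with $0<4\delta<\kappa$. By monotonicity of $b_n(\epsilon)$, every small $\epsilon$ satisfies $S_n-b_n(\epsilon)\ge4\delta n$ infinitely often. Choose such an $\epsilon$ with $c_\delta^{-1}e^{-\delta/\epsilon}<1/2$. By (2.5), $\Pi_n(\sigma>\epsilon n/2)>1/2$ infinitely often, so consistency fails by (a). □

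### 2.2 Priors with regular tails

For the priors used in practice, the thresholds can be computed up to constants and no boundary case remains. We say that an admissible $\nu$ has

- *index $1$* if $\nu(t,2t]\ge e^{-Ct}$ for some $C>0$ and all large $t$;
- *index $a>1$* if $e^{-Ct^a}\le\nu(t,2t]\le e^{-t^a/C}$ for some $C>0$ and all large $t$.

The inverse gamma, gamma, log-normal, half-Cauchy, Jeffreys and flat priors have index 1. The half-normal prior has index 2.

**Lemma 2.3.** *If $\nu$ has index $a\ge1$, then for every $\epsilon>0$,*

$$0<\liminf_n\frac{b_n(\epsilon)}{n^{1+a}}\le\limsup_n\frac{b_n(\epsilon)}{n^{1+a}}\le2\epsilon\{2+C(2\epsilon)^a\}.$$

For i.i.d. errors write $\mu(t)=E\min(|Z_1|,t)$. For constants $y_n>0$,

$$S_n/y_n\to0\text{ in probability}\iff n\mu(y_n)/y_n\to0.\tag{2.6}$$

Indeed, $Ee^{-S_n/y_n}=\{1-E(1-e^{-\rho(Z_1)/y_n})\}^n$, and $1-e^{-x}$ is comparable to $\min(x,1)$ for $x\ge0$.

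**Theorem 2.2.** *Assume (B.1)–(B.4), let $\nu$ have index $a\ge1$, and put $q=1/(1+a)$.*

*(a) Almost surely, the posterior is consistent if and only if $n^{-(1+a)}\sum_{i\le n}|Z_i|\to0$.*

*(b) For i.i.d. errors, it is strongly consistent if and only if $E|Z_1|^q<\infty$. It is consistent in probability if and only if $t^qP(|Z_1|>t)\to0$ as $t\to\infty$.*

*(c) For i.i.d. errors with $E|Z_1|^q=\infty$, almost surely a subsequence of the posteriors of $\theta$ converges in total variation to the prior $\Pi$.*

*Proof.* (a) If $S_n=o(n^{1+a})$, the lower bound in Lemma 2.3 gives $\kappa=-\infty$. Otherwise the upper bound, with $\epsilon$ small, gives $\kappa=\infty$. Apply Theorem 2.1. The same reasoning holds along any subsequence.

(b) The Marcinkiewicz–Zygmund law states that $n^{-1/q}\sum_{i\le n}|Z_i|\to0$ almost surely if $0<q<1$ and $E|Z_1|^q<\infty$. If this moment is infinite, then $\sum_nP(|Z_n|>Kn^{1/q})=\infty$ for every $K$. The Borel–Cantelli lemma then gives $\limsup S_n/n^{1+a}=\infty$ almost surely. This proves the first claim.

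By (a) along subsequences, consistency in probability is equivalent to $S_n/n^{1+a}\to0$ in probability. By (2.6) and monotonicity of $\mu$, this means $\mu(t)=o(t^{1-q})$. The second claim follows from

$$tP(|Z_1|>t)\le\mu(t)=\int_0^tP(|Z_1|>s)\,ds.$$

(c) Take a subsequence with $S_n/n^{1+a}\to\infty$. Along it, Lemma 2.3 and (2.5) with $\epsilon=2K$ give $\Pi_n(\sigma\le Kn)\to0$ for every $K$. For large $n$ we have $L_n\ge-n$ everywhere, so for $\sigma>Kn$,

$$e^{-M\|u\|/K}\le e^{-L_n(u)/\sigma}\le e^{1/K}.$$

Both bounds tend to 1 in $L^1(\Pi)$ as $K\to\infty$. So the conditional posteriors given $\sigma>Kn$ are uniformly close to $\Pi$ when $K$ is large. □

### 2.3 Consistency under all priors

Irregular priors on $\sigma$ can have thresholds far below $n^2$. The next lemma gives a lower bound valid for every prior. Its useful feature is that the bound on $b_n(\epsilon)/n$ is constant over long ranges of $n$, so that one maximal inequality covers each range.

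**Lemma 2.4.** *Let $\nu$ be admissible with unbounded support. There are finite numbers $N_l\ge2^l$, $l\ge1$, and integers $l(n)\to\infty$ such that, for every $\epsilon>0$ and all large $n$,*

$$n\le N_{l(n)}^8\qquad\text{and}\qquad b_n(\epsilon)\ge\tfrac1{16}\,2^{l(n)}\,n\log N_{l(n)}.$$

**Theorem 2.3.** *Assume (B.1)–(B.3), with non-degenerate i.i.d. errors. The following are equivalent.*

*(i) The posterior is strongly consistent for every admissible $\nu$.*

*(ii) The posterior is consistent in probability for every probability measure $\nu$.*

*(iii) $E\min(|Z_1|,t)=O(\log t)$ as $t\to\infty$.*

*Proof.* Clearly (i) implies (ii).

*(iii) implies (i).* We may suppose that $\nu$ has unbounded support, and that $\mu(t)\le C\log t$ for $t\ge2$. Put $y_l=2^l(\log N_l)/32$. Let $E_l$ be the event that $S_n>ny_l$ for some $n\le N_l^8$. For such an $n$ we have $ny_l<N_l^{10}$, and hence

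$$\sum_{i\le n}\min(|Z_i|,N_l^{10})\ge\min(S_n,N_l^{10})>ny_l.$$

The maximal ergodic inequality states that $P(\sup_nn^{-1}\sum_{i\le n}\xi_i>y)\le E\xi_1/y$ for stationary non-negative $\xi_i$. It gives

$$P(E_l)\le\mu(N_l^{10})/y_l\le320\,C\,2^{-l}.$$

So almost surely only finitely many $E_l$ occur. By Lemma 2.4, $S_n\le b_n(\epsilon)/2$ eventually, for every $\epsilon$. Since $b_n(\epsilon)/n\to\infty$, we get $\kappa=-\infty$.

*(ii) implies (iii).* Suppose that (iii) fails. Starting from $t_0=1$, choose integers $t_j\ge2t_{j-1}$ with $\mu(t_j)\ge j\,t_{j-1}^2\log t_j$. Put

$$n_j=t_j^2,\qquad\nu=\sum_{j\ge1}2^{-j}\delta_{n_j},$$

where $\delta_x$ is the point mass at $x$. By Chebyshev's inequality, $\sum_{i\le n_j}\min(|Z_i|,t_j)$ is below half its mean with probability at most $4t_j/\{n_j\mu(t_j)\}=O(2^{-j})$. Hence, almost surely, for large $j$,

$$S_{n_j}\ge\tfrac14\tau_*\,j\,n_{j-1}n_j\log n_j.$$

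For $n=n_j$ and $j\ge2$,

$$D_n(s,\tfrac12)\le e^{-s/n_{j-1}},\qquad U_n(s,\tfrac12)\ge2^{-j}n^{-n}e^{-s/n}.$$

At $s=4n_{j-1}n\log n$ the ratio $U_n/D_n$ is at least $2^{-j}n^{2n}>1$, because $n\ge4n_{j-1}$. Thus $b_{n_j}(1/2)\le4n_{j-1}n_j\log n_j$.

Almost surely, then, $\kappa=\infty$ along every subsequence of $(n_j)$. Consistency in probability would give strong consistency along one such subsequence, which contradicts Theorem 2.1. □

When $\theta$ and $\sigma$ may be dependent under the prior, the boundary moves to the first moment.

**Theorem 2.4.** *Assume (B.1) and (B.2), with non-degenerate i.i.d. errors. The posterior is strongly consistent for every proper prior with full support on $\mathbb R^d\times(0,\infty)$ if and only if $E|Z_1|<\infty$.*

*Proof.* Suppose that $s_0=E\rho(Z_1)<\infty$, and fix $r>0$. By Lemma 2.1 and the strong law, there is $s_1>s_0$ such that eventually $S_n+L_n(u)\ge ns_1$ for all $\|u\|\ge r$. Maximizing over $\sigma$ shows that the likelihood in (2.1) is at most $(es_1)^{-n}$ on that set. For $s_0<s_2<s_1$, it is eventually at least $(es_2)^{-n}$ on a fixed neighbourhood of $(\theta_0,s_0)$. That neighbourhood has positive prior mass, which proves consistency.

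Suppose now that $E|Z_1|=\infty$, so that $S_n/n\to\infty$ almost surely. Choose strictly increasing integers $n_j$ with $P(\inf_{n\ge n_j}S_n/n<j^2)\le2^{-j}$. Set $K_n=j$ for $n_j\le n<n_{j+1}$, and $K_n=1$ for $n<n_1$. Then $1\le K_n\le n$, $K_n\uparrow\infty$, and $S_n/(nK_n)\to\infty$ almost surely.

Let $h(\sigma)=\exp[-(\#\{n:K_n\le\sigma\})^2]$, which is positive. Let $\nu_1$ be the standard exponential law, $Q_1$ a probability on $\{1\le\|u\|\le2\}$, and $Q_2$ a probability with full support. Take the prior proportional to

$$Q_1\times\nu_1+Q_2\times(h\nu_1).$$

The integrated likelihood of the first component is at least

$$A_n=\int\sigma^{-n}e^{-(S_n+2Mn)/\sigma}d\nu_1\ge\tfrac12e^{-2n}(4K_n)^{-n}e^{-(S_n+2Mn)/(2K_n)},$$

where the inequality uses only $\sigma\in(2K_n,4K_n]$.

For the second component, use $L_n\ge-n$. The range $\sigma>K_n$ contributes at most $e^{-n^2+(2M+1)n}A_n$. On $\sigma\le K_n$ the function $\sigma^{-n}e^{-(S_n-n)/\sigma}$ is increasing for large $n$, so this range contributes at most

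$$K_n^{-n}e^{-(S_n-n)/K_n}\le e^{O(n)-S_n/(2K_n)}A_n.$$

Both contributions are $o(A_n)$. Hence $\Pi_n(1\le\|u\|\le2)\to1$ almost surely. □

## 3. Examples

If $Z_i$ has distribution function $F_i$, then

$$E\{\rho(Z_i-b)-\rho(Z_i)\}=\int_0^b\{F_i(s)-\tau\}\,ds.\tag{3.1}$$

When zero is a $\tau$th quantile of $Z_i$, this is non-negative. It is at least $\Delta P(0<Z_i<\Delta)$ for $b\ge2\Delta>0$, and at least $\Delta P(-\Delta<Z_i<0)$ for $b\le-2\Delta$.

### 3.1 Example 1: The setting of SRG

Here $x_i=(1,X_i)^T$, and zero is the $\tau$th quantile of each error. Their A.1 says that $X_i$ is bounded, which gives (B.1). Their A.3 provides $\epsilon_0>0$ such that, for all $\Delta>0$ and all four choices of signs,

$$\liminf_n\frac1n\sum_{i\le n}P(0<\pm Z_i<\Delta)\,I_{\pm X_i>\epsilon_0}>0.$$

Let $u=(v,w)\ne0$. On one of the index sets $\{X_i>\epsilon_0\}$ and $\{X_i<-\epsilon_0\}$, the numbers $v+wX_i$ have a common sign and modulus at least $|v|+|w|\epsilon_0$. So (3.1) gives (B.2). Their A.2 and A.4 give (B.3), unless $\Pi$ is the point mass at $\theta_0$, when consistency is trivial. Their moment assumption A.5 gives $S_n=O(n)$ almost surely. Theorem 2.1 and Lemma 2.2 now yield the following.

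**Proposition 3.1.** *Theorem 2.1 of SRG holds without A.5. With A.5, it holds for every independent admissible prior on $\sigma$ whose posterior is eventually proper.*

### 3.2 Example 2: Location models

Let the errors be i.i.d., with zero as their unique $\tau$th quantile. Let the covariates be bounded, and let the smallest eigenvalue of $n^{-1}\sum_{i\le n}x_ix_i^T$ have a positive lower limit. For $u\ne0$, a positive proportion of the numbers $|x_i^Tu|$ then exceed a positive constant, so (3.1) gives (B.2).

Take shifted Student errors with $\gamma>0$ degrees of freedom, and any $\Pi$ satisfying (B.3). Strong consistency holds under a half-normal prior on $\sigma$ exactly when $\gamma>1/3$, and under an inverse gamma prior exactly when $\gamma>1/2$. It holds under all independent admissible priors exactly when $\gamma\ge1$, and under all proper joint priors with full support exactly when $\gamma>1$. Cauchy errors separate the last two properties.

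### 3.3 Example 3: Scale models and dependent data

Suppose that $Z_i=\phi_ie_i$, where the $e_i$ are non-degenerate and i.i.d., and the constants $\phi_i$ are bounded away from zero and infinity. Then $S_n$ is within constant factors of $\sum_{i\le n}|e_i|$. Such factors do not affect the proofs of Theorems 2.2 and 2.3. Under (B.1)–(B.3), both theorems therefore hold with $e_1$ in place of $Z_1$.

Suppose instead that $(x_i,Y_i)$ is stationary and ergodic, with $E\|x_1\|<\infty$, $P(Z_1\ne0)>0$, and $EL_1(u)>0$ for $u\ne0$. The ergodic theorem replaces the strong law in the proof of Lemma 2.1, and $M$ is finite almost surely. Theorem 2.1, Theorem 2.2(a) and the implication from (iii) to (i) in Theorem 2.3 then hold with the same proofs.

## 4. Improper priors on the coefficients

Improper priors on $\sigma$ have been allowed throughout. The next result also covers the flat prior on $\theta$.

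**Proposition 4.1.** *In (B.3), replace the requirement that $\Pi$ be a probability by $\Pi(\|u\|\le R)\le CR^k$ for all $R\ge1$, where $k\ge0$ is an integer. Then Theorem 2.1 holds, except that the sufficient condition $\kappa<0$ must be computed from the measure $\sigma^k\nu(d\sigma)$. Theorem 2.2(a), (b) and Theorem 2.3 hold unchanged.*

*Proof.* The growth condition gives $\int e^{-t\|u\|}d\Pi\le C'(1+1/t)^k$ for $t>0$. By Lemma 2.1, the upper bounds in (2.2) and (2.3) persist with an extra factor $C''(1+\sigma/n)^k$, and with a smaller $\delta$ in (2.3). The constant $C''$ does not depend on $n$ or $\sigma$. In particular, propriety is still automatic when $\liminf S_n/n>0$.

In the proof of Theorem 2.1 we may take $\epsilon\le1/2$. These upper bounds are then used only for $\sigma\le n$, where the extra factor is bounded, except in the derivation of (2.4).

There we use $1+\sigma/n\le\sigma/(\epsilon n)$ on $\{\sigma>2\epsilon n\}$, and $1\ge\sigma/(\epsilon n)$ on $\{\sigma\le\epsilon n\}$. We may thus insert $\{\sigma/(\epsilon n)\}^k$ in both integrals. This gives (2.4), up to a constant free of $\epsilon$, with the thresholds of $\sigma^k\nu(d\sigma)$.

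Finally, multiplication by $\sigma^k$ preserves both admissibility and the index. The remaining assertions follow as before. □

## 5. Weak designs and the exact rate

Assumption (B.2) requires information of order $n$. For conjugate priors on the scale it can be dropped, and a single condition then describes the balance between the design and the tails. Write $V_n=\sum_{i\le n}x_ix_i^T$, let $\lambda_n$ be its smallest eigenvalue, and put $\psi(z)=\tau-I_{z\le0}$.

**Theorem 5.1.** *Suppose that:*

- *the $x_i$ are non-random and bounded, and $\lambda_n>0$ for large $n$;*
- *the errors are i.i.d., and their distribution function satisfies $F(0)=\tau$ and $F'(0)=f\in(0,\infty)$;*
- *$\Pi$ has a bounded, continuous, positive density $\pi$, which need not be integrable;*
- *$\nu(d\sigma)=\sigma^{-\alpha-1}e^{-\beta/\sigma}d\sigma$, with $\alpha\in\mathbb R$ and $\beta\ge0$.*

*Then the posterior is consistent in probability if and only if*

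$$E\min(|Z_1|,n\lambda_n)=o(\lambda_n).\tag{5.1}$$

*In that case the total variation distance between the posterior of $\theta$ and*

$$N\Big(\theta_0+(fV_n)^{-1}\sum_{i\le n}\psi(Z_i)x_i,\ \ \frac{S_n}{n}\,(fV_n)^{-1}\Big)\tag{5.2}$$

*tends to zero in probability.*

*Proof.* Integrating out $\sigma$ shows that the posterior density of $u$ is proportional to

$$\pi(\theta_0+u)\{\beta+S_n+L_n(u)\}^{-n-\alpha}.\tag{5.3}$$

The errors are non-degenerate and the design has full rank. So, almost surely for large $n$, no $\theta$ fits the data exactly, and $S_n+L_n(u)$ grows linearly in $\|u\|$. Hence (5.3) is eventually proper. By (2.6), condition (5.1) says that $S_n/(n\lambda_n)\to0$ in probability.

*Sufficiency.* Put $t_n=(S_n/n)^{1/2}$. By (5.1) and the strong law, there are $c>0$ and constants $T_n=o(\lambda_n^{1/2})$ with $P(c\le t_n\le T_n)\to1$. In particular $\lambda_n\to\infty$.

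Let $z_i=V_n^{-1/2}x_i$, so that $\sum_iz_iz_i^T=I$ and $\max_i\|z_i\|=O(\lambda_n^{-1/2})$. The identity of Knight (1998) gives

$$L_n(V_n^{-1/2}v)=-v^T\sum_i\psi(Z_i)z_i+R_n(v),\qquad R_n(v)=\sum_i\int_0^{z_i^Tv}(I_{Z_i\le s}-I_{Z_i\le0})\,ds.$$

The function $R_n$ is convex, and its $i$th summand lies in $[0,|z_i^Tv|]$. For fixed $v$, uniformly in $t\in[c,2T_n]$,

$$ER_n(tv)=t^2\{f\|v\|^2/2+o(1)\},\qquad\operatorname{Var}R_n(tv)=O(t^3\lambda_n^{-1/2}).$$

By Chebyshev's inequality, a deviation from the mean larger than $\eta t^2$ has probability $O(\eta^{-2}t^{-1}\lambda_n^{-1/2})$. The sum of these probabilities over all powers of two in $[c,2T_n]$ tends to zero. So, if $t_n'$ is the power of two in $[t_n,2t_n)$, then $R_n(t_n'v)/t_n'^2\to f\|v\|^2/2$ in probability.

Pointwise convergence in probability of random convex functions on $\mathbb R^d$ to a finite non-random limit is uniform on compact sets (Pollard, 1991). We may therefore replace $t_n'$ by $t_n$. Uniformly on compact sets,

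$$\ell_n(v):=t_n^{-2}L_n(t_nV_n^{-1/2}v)=-v^T\xi_n+f\|v\|^2/2+o_P(1),$$

where $\xi_n=t_n^{-1}\sum_i\psi(Z_i)z_i=O_P(1)$.

By (5.3), the posterior density of $v=V_n^{1/2}u/t_n$ is proportional to

$$\frac{\pi(\theta_0+t_nV_n^{-1/2}v)}{\pi(\theta_0)}\left\{1+\frac{S_n}{S_n+\beta}\,\frac{\ell_n(v)}{n}\right\}^{-n-\alpha}.$$

On compact sets this differs from $\exp(v^T\xi_n-f\|v\|^2/2)$ by $o_P(1)$.

To control the tails, take $K$ large. For large $n$, with probability as close to one as we wish, $\ell_n(v)\ge2\|v\|$ on $\|v\|=K$, and hence on $\|v\|\ge K$ by convexity. There the last display is at most a constant times

$$(1+\|v\|/n)^{-n/2}\le\{1+\|v\|/(2d+2)\}^{-d-1},$$

which is integrable. So the posterior of $v$ approaches $N(\xi_n/f,I/f)$ in total variation, which is (5.2). Consistency follows because $t_n^2/\lambda_n\to0$ in probability.

*Necessity.* If (5.1) fails, there are $\eta>0$ and a subsequence along which $P(S_n\ge\eta n\lambda_n)\ge\eta$.

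We first show that $\inf_{\|u\|\le1}L_n(u)=O_P(1)$. By (3.1) and boundedness of the covariates, $EL_n(u)\ge c\,u^TV_nu$ on the unit ball, for some $c>0$. The summands of $L_n$ are 1-Lipschitz functions of $x_i^Tu$ that vanish at zero. With independent random signs $\varepsilon_i$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give

$$E\sup_{u^TV_nu\le K^2}|L_n(u)-EL_n(u)|\le4KE\Big\|\sum_i\varepsilon_iz_i\Big\|\le4K\sqrt d.$$

With probability $1-O(1/K)$ this supremum is below $cK^2$. Within the unit ball we then have $L_n\ge-cK^2$ where $u^TV_nu\le K^2$, and $L_n>0$ where $u^TV_nu=K^2$. Convexity along rays gives $L_n>0$ on the rest of the ball. This proves the claim.

Let $e_n$ be a unit eigenvector of $V_n$ for $\lambda_n$. The variable $L_n(4e_n)$ has mean and variance $O(\lambda_n)$. Since $\lambda_n$ is non-decreasing, $L_n(4e_n)=O_P(\lambda_n)$.

For $\|u\|\le1$, put $u'=(u+4e_n)/2$, so that $3/2\le\|u'\|\le5/2$. There is a constant $K'$ such that, for large $n$ and with probability at least $1-\eta/2$, all such $u$ satisfy

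$$L_n(u')-L_n(u)\le\tfrac12\{L_n(4e_n)-L_n(u)\}\le K'\lambda_n,\qquad S_n+L_n(u)\ge S_n/2.$$

If also $S_n\ge\eta n\lambda_n$, the ratio of (5.3) at $u'$ to its value at $u$ is at least a positive constant times $\{1+2K'/(\eta n)\}^{-n-\alpha}$. This is bounded away from zero, and the map $u\mapsto u'$ has Jacobian $2^{-d}$. Hence, for a constant $c'>0$,

$$\Pi_n(\|u\|>1)\ge c'\,\Pi_n(\|u\|\le1)$$

with probability at least $\eta/2$ along the subsequence. So the posterior is not consistent in probability. □

When $\lambda_n$ is of order $n$, the contraction rate in (5.2) is exactly $S_n^{1/2}/n$. Its order in probability is $n^{-1/2}$ for errors with finite mean, and $(\log n/n)^{1/2}$ for Cauchy errors. It is $n^{1/(2\gamma)-1}$ for Student errors with $\gamma\in(1/2,1)$ degrees of freedom. For Cauchy errors and a general bounded design, (5.1) reduces to $\lambda_n/\log n\to\infty$.

## 6. Conclusion

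The empirical observation of SRG about priors on the scale is correct under their assumptions, and well beyond them. In the setting of Section 2, every independent admissible prior on the scale gives strong consistency for i.i.d. errors with tails no heavier than Cauchy. The usual priors tolerate heavier tails, but they too have an exact limit, beyond which the posterior returns to the prior along a subsequence. A prior with bounded support imposes no tail restriction at all.

Some cases remain open. For irregular priors, Theorem 2.1(b) does not decide the boundary case $\kappa=0$, although part (a) still applies. Theorem 5.1 concerns convergence in probability and conjugate scale priors only. The dimension is fixed throughout.

## Appendix

**Proof of Lemma 2.1.** Both $L_n/n$ and $EL_n/n$ are $M$-Lipschitz, which gives the first claim. Summation by parts and (B.1) give $\sum_i\|x_i\|^2/i^2<\infty$. By Kolmogorov's strong law, $\{L_n(u)-EL_n(u)\}/n\to0$ almost surely for each $u$. The Lipschitz bound and a countable dense set make this convergence uniform on compact sets.

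The function $\liminf_nEL_n(u)/n$ is Lipschitz, and by (B.2) it has a positive minimum on the sphere $\|u\|=r$. Call this minimum $2a_rr$. A sufficiently fine finite net of the sphere shows that eventually $L_n\ge a_rrn$ on the whole sphere. Convexity and $L_n(0)=0$ extend the bound along rays. □

**Proof of Lemma 2.2.** For large $n$, both $U_n$ and $D_n$ are finite, positive and continuous in $s>0$. The function $e^{s/(\epsilon n)}U_n$ increases strictly to infinity, while $e^{s/(\epsilon n)}D_n$ is non-increasing. So $U_n/D_n$ increases strictly to infinity.

Fix $K>0$ and an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$ of positive $\nu$-mass. For large $n$,

$$U_n(Kn,\epsilon)\le(\epsilon n)^{m-n}\int_{\sigma>1}\sigma^{-m}d\nu,\qquad D_n(Kn,\epsilon)\ge\sigma_2^{-n}e^{-Kn/\sigma_1}\nu[\sigma_1,\sigma_2].$$

The ratio tends to zero. So the root exists, is unique, and eventually exceeds $Kn$. It is non-decreasing in $\epsilon$ because $U_n/D_n$ is non-increasing in $\epsilon$. □

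**Proof of Lemma 2.3.** For the upper bound take $s=2\epsilon\{2+C(2\epsilon)^a\}n^{1+a}$. Since $s\ge4\epsilon n^2$, the function $\sigma^{-n-m}e^{-s/\sigma}$ increases on $(0,\epsilon n]$ for large $n$. Admissibility gives $\int_{\sigma\le\epsilon n}\sigma^md\nu=O(n^{2m})$. Hence

$$D_n\le O(n^m)(\epsilon n)^{-n}e^{-s/(\epsilon n)}.$$

Using only the interval $(2\epsilon n,4\epsilon n]$,

$$U_n\ge(4\epsilon n)^{-n}\exp\{-s/(2\epsilon n)-C(2\epsilon n)^a\}.$$

Thus $U_n/D_n\ge c\,n^{-m}4^{-n}e^{2n^a}\to\infty$, and eventually $b_n(\epsilon)\le s$.

For the lower bound take $0<\gamma<\epsilon/2$ and $s=(\gamma n)^{1+a}$. Using only $(\gamma n,2\gamma n]$,

$$D_n\ge(2\gamma n)^{-n}\exp\{-(1+C)(\gamma n)^a\}.$$

If $a=1$, the bound $U_n=O((\epsilon n)^{m-n})$ gives

$$U_n/D_n\le O(n^m)\{(2\gamma/\epsilon)e^{(1+C)\gamma}\}^n.$$

If $a>1$, summing over dyadic intervals gives $U_n\le2(\epsilon n)^{-n}e^{-(\epsilon n)^a/C}$ for large $n$, and so

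$$U_n/D_n\le2\exp[\{(1+C)\gamma^a-\epsilon^a/C\}n^a].$$

In both cases the ratio tends to zero when $\gamma$ is small. Then eventually $b_n(\epsilon)\ge(\gamma n)^{1+a}$. □

**Proof of Lemma 2.4.** For $k\ge1$ put $w_k=\int_{(2^k,2^{k+1}]}\sigma^{-m}d\nu$. Multiplying $\nu$ by a constant does not change $b_n$, so we may assume $w_k\le1$ for all $k$. Define

$$A_k=\max\{2^{k+1},\log(1/w_k)\},\qquad N_l=\min_{k>l}A_k,$$

with $A_k=\infty$ when $w_k=0$. Infinitely many $A_k$ are finite, so $2^l\le N_l<\infty$.

For large $n$, let $l=l(n)$ be the largest $k$ with $A_k\le n^{1/8}$. Then $l(n)\to\infty$ and $N_l>n^{1/8}$. The interval $(2^l,2^{l+1}]$ eventually lies below $\epsilon n$, and so

$$D_n(s,\epsilon)\ge w_l\,2^{-(l+1)(n-m)}e^{-s/2^l}\ge\exp\{-\tfrac n4\log n-s/2^l\}.\tag{A.1}$$

On the other hand,

$$U_n(s,\epsilon)\le\sum_{k:\,2^{k+1}>\epsilon n}w_k2^{-k(n-m)}.$$

For large $n$, every $k$ in this sum has $2^k\ge\sqrt n$. Hence $k>l$ and $A_k\ge N_l$. Since eventually $n-m\ge1+n/2+n/4$, the $k$th term is at most

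$$2^{-k}\exp\{-\tfrac n4\log n-B_k\},\qquad B_k=\tfrac n4\,k\log2+\log(1/w_k).$$

We claim that $B_k\ge\frac n{16}\log N_l$. There are three cases.

- If $2^{k+1}\ge N_l$, then $k\log2\ge\frac12\log N_l$.
- If $n>\sqrt{N_l}$, then $k\log2\ge\frac12\log n\ge\frac14\log N_l$.
- If neither holds, then $A_k\ge N_l$ forces $\log(1/w_k)\ge N_l\ge n\sqrt{N_l}\ge n\log N_l$.

This proves the claim, and summing over $k$ gives

$$U_n(s,\epsilon)\le\exp\{-\tfrac n4\log n-\tfrac n{16}\log N_l\}.$$

By (A.1), $U_n\le D_n$ at $s=2^ln(\log N_l)/16$. Lemma 2.2 now gives $b_n(\epsilon)\ge s$. □
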